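# Recovery of bandlimited surfaces from separated points: sharp sampling conditions in every dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We give worst-case sampling conditions for bandlimited surfaces of arbitrary dimension and codimension. Earlier guarantees in this model cover either planar curves or random samples. We show that an irreducible surface of dimension $m$ and degree $D$ is recovered, using features of bandwidth $L$ per axis, from any set of more than $m(L-1)D\,\delta^{1-m}$ of its points with mutual distance at least $\delta$. The points need not be generic or spread over the surface, and the surface may be singular. For a hypersurface of bandwidth $K$ per axis in $n$ dimensions, the threshold is $n(n-1)(K-1)(L-1)\delta^{2-n}$. Both the exponent and the constant are optimal. The main tool is a packing inequality with constant one for algebraic sets, which we prove using the positivity of Chern forms.

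## 1. Introduction

Many imaging methods assume that patches or frames lie on a surface in a space of high dimension. Poddar and Jacob [1] model this surface as the zero set of a bandlimited function and recover it from the null space of a matrix of exponential features. Their sampling theorem concerns planar curves. If the features have bandwidth $L_1\times L_2$ and the $j$th irreducible factor has bandwidth $K_1^j\times K_2^j$, recovery succeeds when the components carry

$$N_j>(L_1+L_2)(K_1^j+K_2^j) \tag{1}$$

distinct points, wherever these are placed.

The aim of this paper is to find the corresponding theorem for surfaces. Two surfaces can share a curve, so the number of distinct points is no longer enough to decide recovery. We show that one further parameter, the separation of the points, suffices. The resulting condition is explicit, holds at every separation, and contains (1). It also applies to surfaces defined by several equations, such as a surface of low dimension in a large patch space. A converse shows that its constant cannot be lowered.

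The proof bounds the number of separated points on the intersection of the true surface with a competing zero set. We complexify the intersection and measure it in a metric adapted to the separation. Its total volume is given by its degree, and we show that each sample accounts for at least one unit of volume.

This work builds on [1] and its journal version [2]. Zou and Jacob [3, 4] treat hypersurfaces in all dimensions, but for random samples. In the plane, our count reduces to the Bézout bound for rectangular supports used by Zakhor and Izraelevitz [5], so our contribution concerns surfaces of dimension at least two. Ronkin [6] and Berndtsson [7] obtained uniqueness sets by bounding from below the volume of the zero set of one holomorphic function near separated points. We follow that strategy. Yomdin [8] used covering numbers in a similar way. General covering bounds [9, 10] would give our exponent of $\delta$, but with constants that grow exponentially in the ambient dimension. Sharp volume bounds in product domains are classical for complex curves and hypersurfaces (see [7, 11]) and for linear subspaces [12]. We need nonlinear sets of codimension two or more, for which we know of no earlier sharp bound. Our proof uses the positivity argument of Bott and Chern [13] and the splitting of a bundle along a section, which also underlies Andersson's formula [14].

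## 2. Bandlimited surfaces & separated samples

We work on the torus $\mathbb T^n=(\mathbb R/\mathbb Z)^n$ and put $z_l=\exp(2\pi\mathrm i x_l)$. Shifting a Fourier support does not change the zeros, so we take the feature support to be $\Gamma=\prod_{l=1}^n\{0,\dots,L_l-1\}$. A function of bandwidth $\Gamma$ is then a polynomial

$$g(\mathbf x)=\sum_{\mathbf k\in\Gamma}c_{\mathbf k}\mathbf z^{\mathbf k}=\mathbf c^T\phi_\Gamma(\mathbf x)$$

of degree at most $e_l=L_l-1$ in $z_l$. A *bandlimited surface* $Z\subset\mathbb T^n$ is the set of common zeros of one or more such functions. Their true support $\Lambda$ may be smaller than $\Gamma$.

For $X\subset Z$, let $\mathcal N(X)$ be the space of functions of bandwidth $\Gamma$ that vanish on $X$. When $X$ is finite, it is given by the annihilation relation $\mathbf c^T\Phi_\Gamma(X)=0$, where the columns of $\Phi_\Gamma(X)$ are the feature vectors $\phi_\Gamma(\mathbf x)$, $\mathbf x\in X$. We say that $X$ *recovers* $Z$ if $\mathcal N(X)=\mathcal N(Z)$. In that case the common zeros of the null space are exactly $Z$.

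Let $W_1,\dots,W_J$ be the irreducible components of the Zariski closure of $Z$ in $(\mathbb C^*)^n$. The *components* of $Z$ are the sets $Z_j=W_j\cap\mathbb T^n$, and their dimensions are $m_j=\dim_{\mathbb C}W_j$.

Consider an algebraic set $W\subset(\mathbb C^*)^n$ of pure dimension $m$ and a set $I$ of $m$ coordinates. Let $\deg_I W$ be the number of points of $W$ at which these coordinates take prescribed generic values. We define the *degree* of $W$ as

$$D(W)=\sum_{|I|=m}\deg_I W .$$

For a finite set, this is its cardinality.

Throughout, $0<\delta\le1$. A set is *$\delta$-separated* if any two of its points are at distance at least $\delta$ in $\mathbb R/\mathbb Z$ in some coordinate.

### 2.1 Surface recovery: sampling conditions

Our main result is the following. All proofs are in the Appendix.

**Proposition 1.** *Let $Z$ be a bandlimited surface and $X\subset Z$. Suppose that for each $j$, the set $X$ contains $N_j$ points of $Z_j$ that are $\delta$-separated, where*

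$$N_j>\delta^{\,1-m_j}\sum_{|I|=m_j}\deg_I(W_j)\sum_{l\in I}(L_l-1). \tag{2}$$

*Then $X$ recovers $Z$.*

When all $L_l=L$, the condition reads

$$N_j>m_j(L-1)\,D(W_j)\,\delta^{1-m_j}.$$

The ambient dimension thus enters only through the degree. A component of dimension $m\ge1$ has room for a number of separated points of order $\delta^{-m}$. Condition (2) asks for a fraction $O(\delta)$ of this number, placed anywhere on the component.

We now specialize to the model of [1], where $Z$ is the zero set of a single function $\psi=\psi_1\cdots\psi_J$. The factors are irreducible, pairwise non-proportional, and not monomials. Let $\mathbf d_j=(K_1^j-1,\dots,K_n^j-1)$ be the vector of degrees of $\psi_j$. The bandwidth $\Lambda$ of $\psi$ has sides $K_l=1+\sum_j d_{jl}\le L_l$. Define

$$\beta(\mathbf d,\mathbf e)=\sum_{l\ne l'}d_l\,e_{l'},\qquad \mathbf e_j=\mathbf e-\mathbf d_1-\dots-\mathbf d_{j-1}.$$

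For a component of dimension $n-1$, the right side of (2) is $\beta(\mathbf d_j,\mathbf e)\delta^{2-n}$. When $n=2$, the separation drops out and this number is smaller than the right side of (1). A further saving comes from dividing out the factors one at a time, as in Radon's construction of interpolation nodes [15].

**Proposition 2.** *Let $X$ be a finite set of zeros of $\psi$. Suppose that for each $j$, it contains $N_j$ zeros of $\psi_j$ that are $\delta$-separated and are not zeros of $\psi_1,\dots,\psi_{j-1}$, where*

$$N_j>\beta(\mathbf d_j,\mathbf e_j)\,\delta^{2-n}. \tag{3}$$

*Then $\mathcal N(X)$ consists of the multiples of $\psi$ of bandwidth $\Gamma$, and*

$$\operatorname{rank}\Phi_\Gamma(X)=|\Gamma|-\prod_l(L_l-K_l+1).$$

*In particular, if $\Gamma=\Lambda$, the null space determines $\psi$ up to scale.*

The factors may be numbered in any order. For an irreducible hypersurface with $K_l=K$ and $L_l=L$, it suffices to have more than $n(n-1)(K-1)(L-1)\delta^{2-n}$ separated points. The next result shows that (3) is necessary in the worst case, up to a factor that tends to one as $\delta\to0$.

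**Proposition 3.** *Let $n\ge3$ and $\varepsilon=2\delta\sum_lL_l<1$. Let $\mathbf d_1,\dots,\mathbf d_J$ be degree vectors, each with at least two nonzero entries, such that $\sum_j\mathbf d_j\le\mathbf e$. Let $N_1,\dots,N_J$ be nonnegative integers. Suppose that no ordering of the indices satisfies*

$$N_j>(1-\varepsilon)\,\beta(\mathbf d_j,\mathbf e_j)\,\delta^{2-n}\quad\text{for all }j.$$

*Then there are a hypersurface with real irreducible factors of these degrees and a nonempty set $G$ of its components with the following property. Each component $j\in G$ carries $N_j$ points that are $\delta$-separated and lie on no other component. These points fail to recover the hypersurface, even together with all points of the components outside $G$.*

Taking $J=1$ and $\delta\to0$ shows that the right side of (2) cannot be multiplied by any constant smaller than one. This holds for every pair $2\le m<n$: place the example in $\mathbb T^{m+1}\times\{\mathbf 0\}$ by adding the equations $z_l=1$ for $l>m+1$. It also follows that, for $n\ge3$, no condition involving only the bandwidths and the number of distinct points can guarantee recovery.

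### 2.2 Separated points on algebraic sets

The sampling conditions rest on the following inequality.

**Proposition 4.** *Let $V\subset(\mathbb C^*)^n$ be an algebraic set of pure dimension $q$. Every $\delta$-separated subset $X$ of $V\cap\mathbb T^n$ satisfies*

$$|X|\le D(V)\,\delta^{-q}. \tag{4}$$

For subsets of a regular grid, this is a bound of Schwartz–Zippel type [16]. Proposition 4 says that arbitrary separated sets obey the same bound. No extra terms are needed for singularities, small ovals or isolated real points. When $1/\delta$ is an integer, equality is attained on unions of parallel coordinate subtori through grid points.

### 2.3 Recovery from noisy points in high dimensions

The null space need not be computed explicitly. Let $\mathbf K=\Phi_\Gamma(X)^H\Phi_\Gamma(X)$ and $\mathbf v(\mathbf x)=\Phi_\Gamma(X)^H\phi_\Gamma(\mathbf x)$. Each of their entries is a product of $n$ one-dimensional Dirichlet sums. The squared distance from $\phi_\Gamma(\mathbf x)$ to the span of the sampled features is

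$$|\Gamma|-\mathbf v(\mathbf x)^H\mathbf K^\dagger\mathbf v(\mathbf x).$$

Under (2), this function vanishes exactly on $Z$.

Separation also gives stability that is uniform over the sample positions. Put $\nu=\dim\mathcal N(Z)$ and identify functions with their coefficient vectors.

**Proposition 5.** *There is a constant $C=C(Z,\Gamma,\delta)$ with the following property. Let $X$ be a list made up of $\delta$-separated sets $X_j\subset Z_j$ whose sizes satisfy (2). Let $Y$ be obtained by moving each point by at most $\eta$. Then every unit vector in the span of the $\nu$ lowest right singular vectors of $\Phi_\Gamma(Y)^T$ is within $C\eta$ of $\mathcal N(Z)$.*

The constant comes from compactness and is not explicit.

## 3. Results

We illustrate the conditions with two examples. The first is the irreducible surface

$$\cos2\pi x_1+\cos2\pi x_2+\cos2\pi x_3=0,$$

with $K=L=3$. It contains the line $(t,\tfrac12-t,\tfrac14)$, on which $\cos2\pi x_3$ also vanishes. Hence infinitely many samples can fail to recover it.

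At separation $\delta=1/100$, Proposition 2 shows that any $2401$ points succeed. Such sets exist, since the surface has a point above each of the $5198$ nodes of the $100\times100$ grid at which $\cos2\pi x_1\cos2\pi x_2\le0$. The count (11) below gives another irreducible surface of the same bandwidth on which $24\cdot95=2280$ separated points fail. The worst-case sample size for this bandwidth and separation therefore lies between $2281$ and $2401$.

The second example is the set of linear phase profiles $x_l=t_1+lt_2$, $l=1,\dots,n$. It is a two-dimensional surface defined by the equations $z_{l-1}z_{l+1}=z_l^2$, so we may take $L=3$. Its projection to the coordinates $l,l'$ has degree $|l-l'|$, which gives $D=\binom{n+1}{3}$. Any $\delta$-separated set of more than $4\binom{n+1}{3}/\delta$ of its points recovers it, although the feature space has dimension $3^n$.

## 4. Conclusion

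The worst-case sampling theorem for planar bandlimited curves extends to every dimension and codimension once the samples are separated. The number of samples needed is linear in the feature bandwidth and in the degree of the surface, and the constant we obtain is optimal. The lower-order terms of the exact threshold and an explicit noise constant remain to be determined.

## Appendix

### A. Proof of Proposition 4

The case $q=0$ is trivial, so let $q\ge1$. Identify $(\mathbb C^*)^n$ with $(\mathbb C/\mathbb Z)^n$ through $z_l=\exp(2\pi\mathrm i\zeta_l)$, where $\zeta_l=x_l+\mathrm iy_l$. Define

$$\omega_l=\frac{\pi}{2\delta^2}\,\frac{dx_l\wedge dy_l}{\cosh^2(\pi y_l/\delta)},\qquad \omega=\sum_l\omega_l .$$

The Kähler form $\omega$ is invariant under real translations, and each $\omega_l$ has mass $1/\delta$ on $\mathbb C/\mathbb Z$. By Wirtinger's theorem, the volume form that $\omega$ induces on the regular part of $V$ is

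$$\frac{\omega^q}{q!}=\sum_{|I|=q}\ \bigwedge_{l\in I}\omega_l .$$

Integrating each term by projection to the coordinates in $I$ gives

$$\operatorname{vol}(V)=D(V)\,\delta^{-q}.$$

Consider the tube $\Omega=\{\boldsymbol\zeta:|x_l|<\delta/2\text{ for all }l\}$. Its translates by the points of $X$ are disjoint. Hence (4) follows by applying the next lemma to translates of $V$.

**Lemma 6.** *If $V$ contains the point $\boldsymbol\zeta=\mathbf 0$, then $\operatorname{vol}(V\cap\Omega)\ge1$.*

*Proof.* We may assume that $V$ is irreducible. Let $p$ be a positive integer, which will tend to infinity. Norms of forms on $\Omega$ are taken with respect to $\omega$, and $C$ denotes constants independent of $p$. We write $dd^c=\frac{\mathrm i}{2\pi}\partial\bar\partial$. The Chern forms of a Hermitian bundle with curvature $\Theta$ are defined by $\sum_kc_k=\det(1+\frac{\mathrm i}{2\pi}\Theta)$.

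*Step 1: a bundle and a section.* Let $\mathcal E$ be the trivial bundle of rank $n$ on $\Omega$, with metric

$$|v|^2=\sum_l|v_l|^2\cosh^{-2p}(\pi y_l/\delta)$$

and Chern connection $\nabla$. Its curvature satisfies $\frac{\mathrm i}{2\pi}\Theta_{\mathcal E}=\operatorname{diag}(p\omega_1,\dots,p\omega_n)$. Therefore

$$c_q(\mathcal E)=p^q\,\omega^q/q!,\qquad|\Theta_{\mathcal E}|\le Cp. \tag{5}$$

The holomorphic section $s$ with components $s_l=\sin^p(\pi\zeta_l/\delta)$ vanishes in $\Omega$ only at $\mathbf 0$. Its norm is given by

$$|s|^2=\sum_lf_l^{\,p},\qquad f_l=1-w_l^2,\qquad w_l=\frac{\cos(\pi x_l/\delta)}{\cosh(\pi y_l/\delta)} .$$

We have $0\le f_l<1$ on $\Omega$, and the set $\{|s|^2\le1/2\}$ is a compact subset of $\Omega$.

Direct differentiation gives

$$\cosh^2(\pi y_l/\delta)\left[(\partial_{x_l}w_l)^2+(\partial_{y_l}w_l)^2\right]=(\pi/\delta)^2f_l .$$

Hence $|df_l|^2\le Cf_l(1-f_l)$. Where $s_l\ne0$, we have $\nabla s_l=(\partial\log f_l^{\,p})\,s_l$. Since $pf^{p-1}(1-f)\le1$ for $0\le f\le 1$, it follows that on all of $\Omega$,

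$$|\nabla s|^2\le Cp^2\sum_lf_l^{\,p-1}(1-f_l)\le Cp. \tag{6}$$

*Step 2: splitting along the section.* Blow up $V$ at $\mathbf 0$, resolve the singularities [17], and restrict to the preimage of $\Omega$. This gives a complex manifold $\tilde V$ and a proper map $\rho:\tilde V\to V\cap\Omega$ that is an isomorphism outside nowhere dense analytic subsets. The maximal ideal of $\mathbf 0$ pulls back to the ideal of a compact effective divisor $F$. We pull $\mathcal E$ and $s$ back to $\tilde V$ and keep the same notation.

The functions $\sin(\pi\zeta_l/\delta)$ generate that maximal ideal. Locally on $\tilde V$ they therefore equal $\tau u_l$, where $\tau$ is an equation of $F$ and the $u_l$ have no common zero. The map $u=[u_1:\dots:u_n]$ is globally defined. It sends $F$ onto the projectivized tangent cone of $V$ at $\mathbf 0$, which has dimension $q-1$.

The vector $(u_1^p,\dots,u_n^p)$ spans a holomorphic line subbundle $\mathcal S\subset\mathcal E$, and $s$ is a section of $\mathcal S$ with divisor $pF$. Let $\mathcal Q=\mathcal E/\mathcal S$, identified as a smooth Hermitian bundle with $\mathcal S^\perp$. The standard formulas for a subbundle [18, Ch. V, §14] read

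$$\nabla=(\nabla_{\mathcal S}\oplus\nabla_{\mathcal Q})+A,\qquad A=\begin{pmatrix}0&-b^*\\ b&0\end{pmatrix},$$

$$\Theta_{\mathcal S}=\Theta_{\mathcal E}|_{\mathcal S}+b^*\wedge b,\qquad \Theta_{\mathcal Q}=\Theta_{\mathcal E}|_{\mathcal Q}+b\wedge b^*. \tag{7}$$

Here the restrictions denote diagonal blocks. The second fundamental form $b$ has type $(1,0)$, and $bs$ is the component of $\nabla s$ orthogonal to $\mathcal S$. In particular, $|b|\le|\nabla s|/|s|$ off $F$.

Let $\Theta_t$ be the curvature of $(\nabla_{\mathcal S}\oplus\nabla_{\mathcal Q})+tA$. Then

$$\Theta_t=(1-t)(\Theta_{\mathcal S}\oplus\Theta_{\mathcal Q})+t\Theta_{\mathcal E}-t(1-t)A\wedge A .$$

Let $P$ be the symmetric multilinear form that polarizes $c_q$. The Chern–Weil transgression formula gives

$$c_q(\mathcal E)=c_q(\mathcal Q)+c_1(\mathcal S)\wedge c_{q-1}(\mathcal Q)+dT,\qquad T=q\int_0^1P(A,\Theta_t,\dots,\Theta_t)\,dt. \tag{8}$$

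*Step 3: the form $c_q(\mathcal Q)$ is nonnegative.* This is the argument of Bott and Chern [13]. Each diagonal entry of $\Theta_{\mathcal E}$ is a positive multiple of $d\zeta_l\wedge d\bar\zeta_l$. By (7), in a unitary frame of $\mathcal Q$ we can write

$$(\Theta_{\mathcal Q})_{aa'}=\sum_{\mu=0}^n\xi_{a\mu}\wedge\overline{\xi_{a'\mu}}$$

with $(1,0)$-forms $\xi_{a\mu}$. The term $\mu=0$ comes from $b$, and the others come from $\Theta_{\mathcal E}$.

Expanding the principal minor of $\mathrm i\Theta_{\mathcal Q}$ on the indices $a_1,\dots,a_q$ gives

$$\frac{\mathrm i^{q^2}}{q!}\sum_{\mu_1,\dots,\mu_q}\theta_{\boldsymbol\mu}\wedge\overline{\theta_{\boldsymbol\mu}},\qquad \theta_{\boldsymbol\mu}=\sum_{\sigma}\operatorname{sgn}(\sigma)\,\xi_{a_{\sigma(1)}\mu_1}\wedge\dots\wedge\xi_{a_{\sigma(q)}\mu_q},$$

where $\sigma$ runs over the permutations of $\{1,\dots,q\}$. Each $\theta_{\boldsymbol\mu}$ has type $(q,0)$, so the minor is a nonnegative form of top degree on $\tilde V$. Summing the principal minors shows that $c_q(\mathcal Q)\ge0$.

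*Step 4: the contribution of the point.* Over $F$, the bundle $\mathcal E$ is the constant Hermitian space $\mathbb C^n$. Thus $\mathcal Q|_F$ is the pullback of the universal quotient bundle of $\mathbb P^{n-1}$ under $[u_1^p:\dots:u_n^p]$.

The universal quotient bundle has Chern classes $c_k=H^k$, where $H$ is the hyperplane class. The coordinatewise $p$th power map pulls $H$ back to $pH$. Consequently,

$$\int_Fc_{q-1}(\mathcal Q)=p^{q-1}\int_Fu^*H^{q-1}\ge p^{q-1}. \tag{9}$$

For the inequality, note that each component of $F$ contributes a nonnegative integer to the last integral. At least one contribution is positive because $\dim u(F)=q-1$.

*Step 5: integration.* Fix a smooth function $\chi_0$ with values in $[0,1]$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$. Then $\chi=\chi_0(|s|^2)$ has compact support in $\tilde V$ and equals $1$ near $F$.

The Poincaré–Lelong formula states that $c_1(\mathcal S)=p[F]-dd^c\log|s|^2$ as currents. Substitute this into (8), multiply by $\chi$, and integrate by parts. Since $c_{q-1}(\mathcal Q)$ is smooth and closed, we obtain

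$$\int_{\tilde V}\chi\,c_q(\mathcal E)=\int_{\tilde V}\chi\,c_q(\mathcal Q)+p\int_Fc_{q-1}(\mathcal Q)+\int_{\tilde V}d\chi\wedge\Big(d^c\log|s|^2\wedge c_{q-1}(\mathcal Q)-T\Big). \tag{10}$$

The last integrand is supported over the shell $R_p=\{1/4\le|s|^2\le1/2\}$. It is the pullback of the form constructed in the same way on $\Omega\setminus\{\mathbf 0\}$, where $s$ itself spans a line subbundle. We may therefore estimate it on $\Omega$.

On $R_p$, inequality (6) gives

$$|d\chi|+\big|d^c\log|s|^2\big|+|A|\le C\sqrt p .$$

By (5) and (7), we also have $|\Theta_t|\le Cp$ there for $0\le t\le1$. Hence $|c_{q-1}(\mathcal Q)|\le Cp^{q-1}$ and $|T|\le Cp^{q-1/2}$. The last integral in (10) is thus at most $Cp^q\operatorname{vol}(V\cap R_p)$ in absolute value.

Divide (10) by $p^q$ and use (5), Step 3 and (9). This yields

$$\operatorname{vol}(V\cap\Omega)\ge1-C\operatorname{vol}(V\cap R_p).$$

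At each fixed point of $\Omega$, we have $|s|^2=\sum_lf_l^{\,p}\to0$, so the point lies outside $R_p$ for all large $p$. Since $V$ has finite volume, dominated convergence gives $\operatorname{vol}(V\cap R_p)\to0$. ∎

### B. Proofs of Propositions 1 and 2

**Lemma 7.** *Let $W\subset(\mathbb C^*)^n$ be irreducible of dimension $m$, and let $g$ have degree at most $e_l$ in $z_l$ for each $l$. If $g$ vanishes on a $\delta$-separated subset of $W\cap\mathbb T^n$ with more than*

$$\delta^{1-m}\sum_{|I|=m}\deg_I(W)\sum_{l\in I}e_l$$

*points, then $g$ vanishes on $W$.*

*Proof.* For $m=0$, the set $W$ is a point and the claim is immediate. Let $m\ge1$, and suppose that $g$ does not vanish identically on $W$. Then $V=W\cap\{g=0\}$ has pure dimension $m-1$.

Take closures in $(\mathbb P^1)^n$. Let $h_l$ be the class of a fibre of the $l$th coordinate, and put $h_I=\prod_{l\in I}h_l$. The intersection number of $h_I$ with an irreducible variety of dimension $|I|$ is the degree of its projection to the coordinates in $I$. In particular, it is nonnegative.

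The polynomial $g$ is a section of the line bundle with class $\sum_le_lh_l$. It cuts out on $\overline W$ an effective cycle that contains every component of $\overline V$ [19, Ch. 2]. For $|I'|=m-1$, it follows that

$$\deg_{I'}V\le h_{I'}\cdot\Big(\sum_le_lh_l\Big)\cdot\overline W=\sum_{l\notin I'}e_l\deg_{I'\cup\{l\}}W .$$

Summing over $I'$ gives $D(V)\le\sum_{|I|=m}\deg_I(W)\sum_{l\in I}e_l$. The given separated set lies in $V$, which contradicts Proposition 4. ∎

*Proof of Proposition 1.* By Lemma 7, every $g\in\mathcal N(X)$ vanishes on each $W_j$, and hence on $Z$. The reverse inclusion holds because $X\subset Z$. ∎

*Proof of Proposition 2.* Take $W_j=\{\psi_j=0\}\subset(\mathbb C^*)^n$. The projection of $W_j$ that omits the $l$th coordinate has degree $d_{jl}$. For a polynomial of degrees at most $\mathbf e_j$, the bound in Lemma 7 is therefore $\beta(\mathbf d_j,\mathbf e_j)\delta^{2-n}$.

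Let $g\in\mathcal N(X)$, and suppose inductively that $g=\psi_1\cdots\psi_{j-1}g_j$. Then $g_j$ has degrees at most $\mathbf e_j$. It vanishes at the $N_j$ given zeros of $\psi_j$, since the earlier factors do not. By Lemma 7 and the Nullstellensatz, $\psi_j$ divides $g_j$.

Thus $\psi$ divides $g$. Conversely, every multiple of $\psi$ vanishes on $X$. The multiples of bandwidth $\Gamma$ form a space of dimension $\prod_l(L_l-K_l+1)$, which gives the rank. ∎

### C. Proof of Proposition 3

For a set $G$ of indices, put $\mathbf e_G=\mathbf e-\sum_{j\notin G}\mathbf d_j$. Start with $G=\{1,\dots,J\}$. As long as some $j\in G$ satisfies $N_j>(1-\varepsilon)\beta(\mathbf d_j,\mathbf e_G)\delta^{2-n}$, remove it from $G$. By hypothesis, this process stops at a nonempty set $G$, and then

$$N_j\le(1-\varepsilon)\,\beta(\mathbf d_j,\mathbf e_G)\,\delta^{2-n}\qquad\text{for all }j\in G .$$

Let $M$ be the largest integer smaller than $1/\delta$. Then $M\ge1/\delta-1>2e_l$ for each $l$. On the $l$th axis, we can therefore choose pairwise disjoint sets $U_{0l},U_{1l},\dots,U_{Jl}$ of multiples of $1/M$ in $[0,1)$, with $|U_{0l}|=e_{G,l}$ and $|U_{jl}|=d_{jl}$. For $0\le j\le J$, define

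$$\varphi_j(\mathbf x)=\prod_l\prod_{a\in U_{jl}}\sin\pi(x_l-a).$$

Up to a nonvanishing exponential, $\varphi_0$ is a polynomial of degrees $\mathbf e_G$. In the same sense, $\varphi_j$ has degrees $\mathbf d_j$ for $j\ge1$.

Fix $j\in G$. Consider the grid points with one coordinate $x_l\in U_{jl}$, another coordinate $x_{l'}\in U_{0l'}$, and all remaining coordinates outside the chosen sets. At each such point, $\varphi_j$ and $\varphi_0$ vanish with independent gradients, and no other $\varphi_{j'}$ vanishes. The number of these points is at least

$$\sum_{l\ne l'}d_{jl}\,e_{G,l'}\prod_{k\ne l,l'}(M-2e_k)\ \ge\ (1-\varepsilon)\,\beta(\mathbf d_j,\mathbf e_G)\,\delta^{2-n}, \tag{11}$$

because $M-2e_k\ge(1-2\delta L_k)/\delta$. Select $N_j$ of them.

We now make the factors irreducible. Since $\mathbf d_j$ has two nonzero entries, Bertini's theorem shows that a general polynomial of degrees $\mathbf d_j$ is irreducible. The polynomials that become real on $\mathbb R^n$ after multiplication by $\exp(-\pi\mathrm i\,\mathbf d_j^T\mathbf x)$ are a real form of the space of all polynomials of these degrees. A proper algebraic subset meets a real form in a nowhere dense set. Hence, for $j\ge1$, we can perturb $\varphi_j$ by an arbitrarily small amount to a real irreducible $\psi_j$ of exact degrees $\mathbf d_j$. For small perturbations, the $\psi_j$ are pairwise non-proportional.

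By the implicit function theorem, each selected point moves slightly to a common zero of $\psi_j$ and $\varphi_0$ that lies on no other component. The points stay $\delta$-separated because $1/M>\delta$. Every $\psi_j$ has a regular real zero, so its real zero set is Zariski dense in its complex zero set.

The function $g=\varphi_0\prod_{j\notin G}\psi_j$ has bandwidth $\Gamma$, up to an exponential factor. It vanishes at all the moved points and on every component outside $G$. It is not divisible by any $\psi_j$ with $j\in G$, because each irreducible factor of $\varphi_0$ involves only one variable. Hence it does not vanish on those components, and recovery fails. ∎

### D. Proof of Proposition 5

A $\delta$-separated set has at most $\delta^{-n}$ points, so only finitely many sizes $(N_1,\dots,N_J)$ occur. For each choice of sizes, the admissible lists $X$ form a compact set.

By Proposition 1, the matrix $\Phi_\Gamma(X)^T$ has kernel $\mathcal N(Z)$ for every such list. Its smallest singular value on $\mathcal N(Z)^\perp$ is continuous and positive. It is therefore bounded below by some $\sigma>0$ that does not depend on $X$.

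The features are Lipschitz, so $\|\Phi_\Gamma(Y)-\Phi_\Gamma(X)\|\le C'\eta$, with $C'$ depending only on $\Gamma$, $\delta$ and $J$. By the min–max principle, a unit vector $\mathbf c$ in the stated span satisfies $\|\Phi_\Gamma(Y)^T\mathbf c\|\le C'\eta$. Hence $\|\Phi_\Gamma(X)^T\mathbf c\|\le2C'\eta$, and the distance from $\mathbf c$ to $\mathcal N(Z)$ is at most $2C'\eta/\sigma$. ∎
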